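# Item Means in Complex Surveys under Latent Nonresponse: Order log n Questions Suffice for Unknown Analytic Item Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion can fill in a mixed-type survey dataframe, but a survey must also report the mean of each question with a valid standard error. We study this problem for $n$ subjects and $L$ questions, when answers and nonresponse depend on a latent trait of fixed dimension $d$ through unknown curves. Given the trait, the questions are independent, and response to the target question is independent of its answer and has probability bounded below. We also assume that the questionnaire separates different traits, that design effects are bounded, and that an independent pilot of diverging size is available.

Our two-stage estimator uses no likelihood and no parametric response model. If the curves are analytic and $L\ge C\log n$, it agrees up to $o_p(n^{-1/2})$ with the augmented weighting estimator that knows every trait and every curve. If the curves and the low-order conditional moments have $s$ bounded derivatives, where $s\ge2$ and $s>d/2$, then $L\gg n^{1/(2s)}$ suffices. Lower bounds for $d=1$ show that these two questionnaire lengths are optimal up to a constant factor and a logarithmic factor, respectively.

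## 1 Introduction

Large surveys combine binary, count and continuous questions, and most subjects leave some of them unanswered. The published results are chiefly means and proportions. These are biased when an unobserved characteristic, such as health or wealth, affects both an answer and the willingness to give it. The other questions carry information about that characteristic, so one may hope to remove the bias by analyzing the dataframe as a whole.

Matrix completion is one way to do so (Alaya and Klopp, 2019; Mao, Wang and Yang, 2019; Chen et al., 2026). Mao et al. (2024) recover a low-rank matrix of exponential family parameters under complex sampling and heterogeneous missingness. They then report weighted item means for a health survey with 5375 subjects and 130 questions. Their theorem bounds the average squared error of the matrix, and the bound is at least of order $1/L$. It therefore cannot justify standard errors of order $n^{-1/2}$ when $L$ is much smaller than $n$. How long must the questionnaire be for such standard errors to be valid?

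Three lines of work bear on this question. The first estimates the latent structure and inserts it into a doubly robust formula (Feng, 2020; Abadie et al., 2024). Feng's method allows unknown nonlinear curves. The remainder in these analyses is a product of two errors of order at least $L^{-1/2}$, so they require $L\gg\sqrt n$.

The second line removes bias of higher order by using a likelihood that is known up to common parameters. Bonhomme, Jochmans and Weidner (2024) reach any fixed order, and Beyhum et al. (2026) obtain exponentially small bias for average effects. Davezies, D'Haultfœuille and Laage (2021) give related bounds for the logit model.

The third line uses two sets of proxies (Miao, Geng and Tchetgen Tchetgen, 2018; Kallus, Mao and Uehara, 2021; Cui et al., 2024). It assumes that exact bridge functions exist. They do in linear factor models (Imbens, Kallus and Mao, 2021), but they need not exist for binary answers and a continuous trait.

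This paper shows that a logarithmic number of questions suffices even when the likelihood is unknown, provided the curves are analytic and the assumptions of Section 3 hold. To our knowledge, this lowers the required length for unknown nonlinear curves from $\sqrt n$ to $\log n$. We also determine the required length under finite smoothness, up to a logarithmic factor. In the first stage, a low-rank fit to a pilot provides rough scores. In the second stage, an imputation function and a weight function are built from disjoint sets of questions and chosen together as a saddle point.

Several ingredients are borrowed. The estimating function is the doubly robust one of proximal inference, and it is related to calibration with instruments (Kott and Chang, 2010). Bounding a target by the value of a game appears in Jiang and Huang (2020). Estimating Taylor terms by products of independent averages is classical (Nemirovski, 2000). Our main step is to construct classes that do not depend on the unknown curves, have bounded complexity, and contain exponentially accurate bridge functions. We then show that the value of the game over these classes matches the oracle, with no condition on the ill-posedness of the associated inverse problems.

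Notation. We write $[\![n]\!]=\{1,\dots,n\}$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a function $g$, $\|g\|_2$ is its $L^2$ norm, and $\|g\|_{(s)}$ is the largest sup norm of its weak derivatives of orders $0,\dots,s$. The logistic function is $\sigma$. The constants $C,c>0$ depend only on the constants in the assumptions and may change between lines.

## 2 Methodology

### 2.1 Problem Formulation

A population has $N$ subjects. We single out a target question and number the other questions $1,\dots,L$. Each subject carries a vector $(U,Y,R,w_1,\dots,w_L)$ with law $P$. Here $U\in\mathcal U=[0,1]^d$ is the latent trait, $Y$ is the answer to the target question, and $R$ indicates whether it is given.

The vector $w_j\in\mathbb R^D$, with $|w_j|\le1$, encodes what is recorded for question $j$. For an answer $y_j$ of any type, with response indicator $r_j$, one may take $w_j$ proportional to $(r_j,r_j\tanh y_j)$. Bounded covariates may be included in $U$ and appended to each $w_j$.

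Subject $i$ has sampling indicator $I_i$ and inclusion probability $\pi_i$. For sampled subjects we observe $\pi_i$, $R$, $RY$ and $w=(w_1,\dots,w_L)$. For a function $g$ of a subject's variables, let
$$P_ng=\frac1N\sum_{i=1}^N\frac{I_i}{\pi_i}g_i$$
be its Horvitz–Thompson mean. The target is $\mu=\mathbb EY$ or its finite population counterpart.

The law of $U$ is unknown, and so are the curves
$$f(u)=\mathbb E(Y\mid U=u),\qquad p(u)=\mathbb P(R=1\mid U=u),\qquad m_j(u)=\mathbb E(w_j\mid U=u).$$
Our benchmark is the augmented weighting estimator (Robins, Rotnitzky and Zhao, 1994) of an oracle who knows the traits and the curves:
$$\widetilde\mu=P_n\ell^*,\qquad \ell^*=f(U)+\frac{R}{p(U)}\{Y-f(U)\}.$$
For independent sampling, the variance of $\ell^*$ is the efficiency bound for the problem in which $U$ is observed (Hahn, 1998).

Let $h$ and $\omega$ be functions of two disjoint sets of questions, and put
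$$\ell(h,\omega)=h+R\,\omega\,(Y-h).$$
A bar denotes conditional expectation given the trait, as in $\bar h(u)=\mathbb E(h\mid U=u)$. If $Y,R,w_1,\dots,w_L$ are independent given $U$, then
$$P\ell(h,\omega)=\mu-\mathbb E\big\{p\,(\bar h-f)(\bar\omega-1/p)\big\}.\tag{1}$$

**Remark 1.** A subject's trait can in general be learned only to accuracy $L^{-1/2}$. This error does not enter (1) directly, because only the conditional biases of $h$ and $\omega$ appear. We show that these biases can be made far smaller.

### 2.2 Estimation Algorithm

**First stage.** Equip $(\mathbb R^D)^L$ with the inner product $\langle a,a'\rangle_L=L^{-1}\sum_ja_j^{\rm T}a_j'$ and the corresponding norm $\|\cdot\|_L$. Let $\widehat\Gamma$ be the weighted average of the operators $w\otimes w$ over the pilot, with the sampling weights normalized to sum to one.

Let $(\lambda_l,e_l)$, $l\in[\![q]\!]$, be the leading eigenpairs of $\widehat\Gamma$. Let $V_j$ be the $q\times D$ matrix whose $l$-th row is the $j$-th component of $\lambda_le_l$. The score of a set $G$ of questions is
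$$S_G=\frac1{|G|}\sum_{j\in G}V_jw_j .$$
Lemma S1 shows that $|S_G|\le1$.

**Second stage.** We use one of two pairs of function classes.

*Version A (analytic curves).* Put $k_*=\lfloor\min(c_*L,\log_2n)\rfloor$. Draw two families of blocks $G_0,\dots,G_{k_*}$ uniformly at random, with all blocks disjoint. In each family, the block sizes are
$$|G_0|=\lfloor L/4\rfloor,\qquad |G_l|=\lceil\sqrt L\rceil\ \ (1\le l\le L^{1/4}),\qquad |G_l|=b\ \ (l>L^{1/4}).$$
Write $S_l=S_{G_l}$.

Let $\mathcal X$ be the set of points of $(\eta/\sqrt q)\mathbb Z^q$ with norm at most $1+\eta$. For $x\in\mathcal X$, define
$$\chi_x(z)=\prod_{a=1}^q\Big(1-\frac{\sqrt q\,|z_a-x_a|}{\eta}\Big)_+,\qquad T_{x,k}=\bigotimes_{l=1}^k(\eta,\,S_l-x),\qquad T_{x,0}=1.$$
The functions $\chi_x$ sum to one on the unit ball, and $\chi_x(z)=0$ if $|z-x|\ge\eta$. Using the first family of blocks, set
$$\mathcal H=\Big\{\sum_{x\in\mathcal X}\chi_x(S_0)\sum_{k=0}^{k_*}\langle\beta_{x,k},T_{x,k}\rangle:\ |\beta_{x,k}|\le K_0\Theta^k\Big\}.$$
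Define $\mathcal W$ in the same way from the second family.

*Version S (finite smoothness).* Draw disjoint sets $\mathcal A,\mathcal B$ of $\lfloor L/2\rfloor$ questions uniformly at random. On each dyadic cube of side $2^{-k}$, let $\mathsf T_kH$ be the Taylor polynomial of $H:\mathbb R^q\to\mathbb R$ of degree $s-1$ at the center of the cube. With $J=\lceil\log_2\sqrt L\rceil$, set
$$\mathcal H=\{\mathsf T_JH(S_{\mathcal A}):\|H\|_{(s)}\le K_0\},\qquad\mathcal W=\{\mathsf T_JH(S_{\mathcal B}):\|H\|_{(s)}\le K_0\}.$$

In both versions the classes are compact, convex, symmetric and finite-dimensional. Since $P_n\ell(h,\omega)$ is affine in each argument, it has a saddle point.

**Algorithm 1.**

1. Compute $V_1,\dots,V_L$ from the pilot.
2. Draw the blocks and form $\mathcal H$ and $\mathcal W$.
3. Find a saddle point $(\widehat h,\widehat\omega)$ of $\min_{h\in\mathcal H}\max_{\omega\in\mathcal W}P_n\ell(h,\omega)$.
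4. Output the completed column $\widehat\ell=\ell(\widehat h,\widehat\omega)$ and its weighted mean $\widehat\mu=P_n\widehat\ell$.

The tuning constants $q,K_0,\Theta,\eta,b,c_*$ are fixed in the proofs. They depend only on the constants $K,d,D,s$ in the assumptions below.

## 3 Theoretical Guarantee

Fix $K\ge1$, $d$ and $D$. Limits are taken along arbitrary sequences of models and designs in which $n$, $L$ and the pilot size $n_0$ tend to infinity. The results are therefore uniform over the models allowed. Put $m=(m_1,\dots,m_L)$ and $\Gamma=\mathbb E\{m(U)\otimes m(U)\}$.

**Assumption 1.** Given $U$, the variables $Y,R,w_1,\dots,w_L$ are independent. Moreover, $\mathbb E(Y^2\mid U)\le K$ and $p\ge1/K$.

**Assumption 2.** For all $u,u'\in\mathcal U$, $\ \|\Gamma\{m(u)-m(u')\}\|_L\ge|u-u'|/K$.

**Assumption 3.** For every $g\in L^2(P)$, $\ \mathbb EP_ng=Pg$ and $\operatorname{Var}(P_ng)\le KPg^2/n$. The pilot is independent of the survey and satisfies the same condition with $n_0$ in place of $n$.

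**Assumption 4.** The functions $f$, $1/p$ and $m_j$ have holomorphic extensions, bounded by $K$, to the points of $\mathbb C^d$ within distance $1/K$ of $\mathcal U$.

**Assumption 5.** Let $s\ge2$ be an integer with $s>d/2$. The functions $f$ and $1/p$, and all conditional moments of the $w_j$ of order less than $s$, extend to $\mathbb R^d$ with $\|\cdot\|_{(s)}\le K$.

Assumption 1 allows nonresponse that is not ignorable given the observed data. For the auxiliary questions, response may even depend on the missing answer itself. Assumption 2 is a nonlinear form of the strong factor condition and does not require $U$ to have a density. Assumptions 4 and 5 are alternatives.

Assumption 3 bounds the design effect. Suppose that the population consists of $N\ge n$ independent subjects. Suppose also that, given the population,
$$\pi_i\ge\frac{cn}N,\qquad\sum_{i'}|\operatorname{Cov}(I_i,I_{i'})|\le C\pi_i .$$
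Then the design variance is at most $CN^{-2}\sum_ig_i^2/\pi_i$, and the assumption follows. The covariance condition holds for Poisson sampling, for stratified simple random sampling, and for every fixed-size design with nonpositive pairwise covariances. The design may depend on the answers.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) Under Assumption 4, Version A satisfies*
$$|\widehat\mu-\widetilde\mu|\le Ce^{-cL}+o_p(n^{-1/2}).$$

*(b) Under Assumption 5, Version S satisfies*
$$|\widehat\mu-\widetilde\mu|\le CL^{-s}+o_p(n^{-1/2}).$$

*In both cases $P_n(\widehat\ell-\ell^*)^2=o_p(1)$.*

*Proof.* Condition on the pilot and the blocks. By Lemmas S2 and S3 in the supplementary materials, the classes have the following properties with probability tending to one.

* **(P1)** Each class is contained in a set $\{\sum_{k\ge0}\langle\theta_k,\Phi_k\rangle:|\theta_k|\le1\}$. The vectors $\Phi_k$ depend only on the questions used by that class, and their dimensions are bounded in terms of $k$. For a constant $\gamma<1$, they satisfy $\sup_u\mathbb E(|\Phi_k|^2\mid U=u)\le C\gamma^{2k}$.
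* **(P2)** The conditional variances given $U=u$ tend to zero, uniformly over $u$ and over both classes.
* **(P3)** Some $h_0\in\frac12\mathcal H$ and $\omega_0\in\frac12\mathcal W$ satisfy $|\bar h_0-f|\le\varepsilon$ and $|\bar\omega_0-1/p|\le\varepsilon$ on $\mathcal U$.
* **(P4)** There is a constant $C_1$ such that, for each $h\in\mathcal H$, some $\omega\in C_1\mathcal W$ satisfies $|\bar h-\bar\omega|\le\varepsilon'$ on $\mathcal U$. The same holds with the classes exchanged.

Here $\varepsilon\le\varepsilon'\to0$. In case (a), $\varepsilon\le C(e^{-cL}+n^{-1})$. In case (b), $\varepsilon=\varepsilon'=CL^{-s/2}$. It suffices to prove the bound $C\varepsilon\varepsilon'+o_p(n^{-1/2})$.

Bars and norms of fitted functions are computed with the function held fixed. Put
$$\Delta_h=\bar{\widehat h}-f,\qquad\Delta_\omega=\bar{\widehat\omega}-1/p,\qquad Z(h,\omega)=(P_n-P)\ell(h,\omega).$$
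The saddle point satisfies
$$P_n\ell(\widehat h,\omega)\le\widehat\mu\le P_n\ell(h,\widehat\omega)\qquad(h\in\mathcal H,\ \omega\in\mathcal W).\tag{2}$$
We apply (2) twice: first to control $\Delta_h$ and $\Delta_\omega$, and then to control $\widehat\mu$.

Since $\widehat h-h_0\in\frac32\mathcal H$, (P3) and (P4) give $\omega^\dagger\in\frac32C_1\mathcal W$ whose conditional mean is within $\frac52\varepsilon'$ of $\Delta_h$. Likewise, some $h^\dagger\in\frac32C_1\mathcal H$ has conditional mean within $\frac52\varepsilon'$ of $\Delta_\omega$. With $t=1/(3C_1)$, define
$$\omega_1=\omega_0-t\omega^\dagger\in\mathcal W,\qquad h_1=h_0+th^\dagger\in\mathcal H .$$
Then $\bar\omega_1-1/p=-t\Delta_h+O(\varepsilon')$ and $\bar h_1-f=t\Delta_\omega+O(\varepsilon')$, uniformly on $\mathcal U$. By (1),
$$P\ell(\widehat h,\omega_1)\ge\mu+\tfrac tK\|\Delta_h\|_2^2-C\varepsilon'\|\Delta_h\|_2,$$
$$P\ell(h_1,\widehat\omega)\le\mu-\tfrac tK\|\Delta_\omega\|_2^2+C\varepsilon'\|\Delta_\omega\|_2 .$$
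Using $(h_1,\omega_1)$ in (2) therefore gives
$$\|\Delta_h\|_2^2+\|\Delta_\omega\|_2^2\le C\varepsilon'^2+C\,|Z(h_1,\widehat\omega)-Z(\widehat h,\omega_1)|.\tag{3}$$

The first part of Lemma S4 shows that the right side of (3) is $o_p(1)$. Together with (P2), this shows that $\widehat h,h_0,h_1$ are within $o_p(1)$ of $f(U)$ in $L^2$. In the same way, $\widehat\omega,\omega_0,\omega_1$ are within $o_p(1)$ of $1/p(U)$.

Next,
$$\ell(h,\omega)-\ell^*=(h-f)(1-R\omega)+R(\omega-1/p)(Y-f).$$
By (P1), $\mathbb E(\omega^2\mid U)\le C$. Conditional independence then gives
$$\|\ell(h,\omega)-\ell^*\|_2\le C\big(\|h-f\|_2+\|\omega-1/p\|_2\big).$$
The second part of Lemma S4 now yields $P_n(\widehat\ell-\ell^*)^2=o_p(1)$. It also yields
$$Z(h,\omega)=\widetilde\mu-\mu+o_p(n^{-1/2})\quad\text{for }h\in\{\widehat h,h_0,h_1\},\ \omega\in\{\widehat\omega,\omega_0,\omega_1\}.\tag{4}$$
Substituting (4) into (3), we obtain $\|\Delta_h\|_2+\|\Delta_\omega\|_2\le C\varepsilon'+o_p(n^{-1/4})$.

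Finally, use $(h_0,\omega_0)$ in (2). By (1), (P3) and (4),
$$-\varepsilon\|\Delta_h\|_2+o_p(n^{-1/2})\le\widehat\mu-\widetilde\mu\le\varepsilon\|\Delta_\omega\|_2+o_p(n^{-1/2}).$$
Since $\varepsilon\cdot o_p(n^{-1/4})\le\varepsilon^2+o_p(n^{-1/2})$, the bound follows. ∎

Theorem 1 lets an analyst apply an ordinary design variance formula to the completed column.

**Corollary 1.** *In Theorem 1, suppose that $L\ge C\log n$ with $C$ large enough in case (a), or that $L/n^{1/(2s)}\to\infty$ in case (b). Then $\widehat\mu=\widetilde\mu+o_p(n^{-1/2})=\mu+O_p(n^{-1/2})$.*

*Further, let $\theta$ be $\mu$ or the finite population mean. Let $\widehat V$ be a nonnegative quadratic form with $n\widehat V(g)\le CP_ng^2$ and $\{n\widehat V(\ell^*)\}^{-1}=O_p(1)$. If $(\widetilde\mu-\theta)/\widehat V(\ell^*)^{1/2}$ is asymptotically standard normal, then so is $(\widehat\mu-\theta)/\widehat V(\widehat\ell)^{1/2}$.*

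*Proof.* The first claim follows from Theorem 1, Assumption 3 and $P\ell^*=\mu$. Since $\widehat V^{1/2}$ is a seminorm,
$$|\widehat V(\widehat\ell)^{1/2}-\widehat V(\ell^*)^{1/2}|\le\widehat V(\widehat\ell-\ell^*)^{1/2}=o_p(n^{-1/2}).$$
Slutsky's lemma gives the second claim. ∎

We next verify the assumptions for a mixed low-rank model of the kind studied by Mao et al. (2024), within one stratum. Let the covariates be $X=\alpha+WU$. Given $U$, let all answers and response indicators be independent, with $(Y,R)=(y_0,r_0)$. The answer $y_j$ follows one of finitely many nondegenerate canonical exponential families, with natural parameter $z_j$, and
$$z_j=\alpha_j+v_j^{\rm T}U,\qquad\mathbb P(r_j=1\mid U)=p_j(U)=\sigma(\zeta_{j0}+\zeta_j^{\rm T}U).$$
The covariates and parameters together form a matrix of rank at most $d+1$. Logistic dependence of response on $X$ alone is a special case.

**Corollary 2.** *Suppose that the coefficients are bounded and that each $z_j$ stays in a fixed compact interval inside the interior of its parameter space. Suppose that $W^{\rm T}W+L^{-1}\sum_{j\ge1}v_jv_j^{\rm T}\succeq cI$, and that the law of $U$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball. Then Assumptions 1, 2 and 4 hold with $w_j$ proportional to $(X,r_j,r_j\tanh y_j)$.*

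*Proof.* Assumption 1 is immediate. For each family, the mean function and $t(z)=\mathbb E_z\tanh y$ are holomorphic near the compact interval. This gives Assumption 4.

Also $t'(z)=\operatorname{Cov}_z(y,\tanh y)\ge c$. Since $m_j$ is proportional to $(X,p_j,p_jt(z_j))$ and $p_j\ge c$, we obtain $\|m(u)-m(u')\|_L\ge c|u-u'|$.

Let $e$ be the unit vector in the direction of $m(u)-m(u')$. The function $F=\langle e,m(\cdot)\rangle_L$ is bounded and holomorphic on a fixed convex complex neighborhood of $\mathcal U$, and $\sup_{\mathcal U}|\nabla F|\ge c$. By Montel's theorem, such functions form a compact family. By the identity theorem, none of them vanishes on the whole ball. Hence
$$\|\Gamma e\|_L\ge\langle e,\Gamma e\rangle_L=\mathbb EF(U)^2\ge c,$$
which proves Assumption 2. ∎

The following theorem shows that much shorter questionnaires do not permit root-$n$ estimation. Part (a) uses the duality between moment problems and uniform approximation, as in Davezies, D'Haultfœuille and Laage (2021). Part (b) perturbs the two curves jointly, as in Robins et al. (2009).

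**Theorem 2.** *Let $d=1$, and let the survey and pilot together consist of at most $2n$ independent records.*

*(a) There are absolute constants $K$ and $C_2$ with the following property. For every $L\ge1$, two models satisfying Assumptions 1, 2 and 4 give the same law to the observed data, while their means differ by at least $e^{-C_2L}$. Both are rank-one logistic models, and they have the same curves.*

*(b) Fix an integer $s\ge2$, and let $L\le n$ with $n$ large. There are two models satisfying Assumptions 1, 2 and 5, with $K=K(s)$, whose data laws are at total variation distance $o(1)$. Their means differ by at least $c\{(L+\log n)\log n\}^{-s}$.*

*Consequently, no estimator is uniformly root-$n$ consistent if $L\le(\log n)/(3C_2)$ in case (a), or if $L=o(n^{1/(2s)}/\log n)$ in case (b).*

*Proof.* (a) Let $Y$ and the $w_j$ be binary, with $m_j(u)=p(u)=\sigma(2u)$ and $f(u)=\sigma(u)$. The assumptions hold for every law of $U$, because
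$$\|\Gamma\{m(u)-m(u')\}\|_L=\mathbb E\{\sigma(2U)^2\}\,|\sigma(2u)-\sigma(2u')|.$$

Put $x=e^u\in[1,e]$, so that $p=x^2/(1+x^2)$ and $f=x/(1+x)$. Given the trait, the probability of an observable record is $p^k(1-p)^{L-k}$ times one of $1-p$, $pf$ and $p(1-f)$. Let $\mathcal V$ be the span of these functions. It contains the constants. Every member of $\mathcal V$ has derivative zero at $x=0$, whereas $f$ has derivative one there.

For $v\in\mathcal V$, we can write
$$f-v=\frac{Q(x)}{(1+x)(1+x^2)^{L+1}},\qquad\deg Q\le2L+3,\qquad Q'(0)-Q(0)=1 .$$
Cauchy's estimate and Bernstein's bound on the growth of a polynomial away from an interval give
$$1\le2\max_{|x|\le1}|Q|\le C^L\max_{[1,e]}|Q|\le e^{C_2L}\max_{[1,e]}|f-v| .$$

By the Hahn–Banach theorem, some signed measure $\nu$ of total variation one annihilates $\mathcal V$ and satisfies $\int f\,d\nu\ge e^{-C_2L}$. It has total mass zero, so $2\nu_+$ and $2\nu_-$ are probability measures. Take these as the two laws of $U$.

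(b) Let $U$ be uniform, $y_j\sim N(U,1)$, $w_j=\tanh y_j$, and let $Y$ be binary. Assumption 2 holds by the same calculation as in (a). Put
$$k=\lceil2\log n\rceil,\qquad\lambda=150\{(L+\log n)\log n\}^{1/2},\qquad a=\lambda^{-s}.$$

Let $\chi$ be the indicator of $[1/4,3/4]$ convolved with $k$ uniform densities on $[-1/(8k),1/(8k)]$. It is supported in $[0,1]$ and equals one on $[3/8,5/8]$. It also satisfies $|\chi^{(l)}|\le(8k)^l$ for $l\le k$, and $|\widehat\chi(\xi)|\le(8k/|\xi|)^k$.

Set $\varphi(u)=\chi(u)\sin\{\lambda(u-1/2)\}$. Then $\int\varphi=0$, $\int\varphi^2\ge c$ and $\|a\varphi\|_{(s)}\le C$. We compare $p=f=1/2$ with
$$p=\frac{1+a\varphi}2,\qquad f=\frac1{2(1+a\varphi)}.$$
The means differ by $\frac12\int a^2\varphi^2/(1+a\varphi)\ge c\lambda^{-2s}$.

Both models have $pf=1/4$, and the average of the $y_j$ is sufficient for $U$. The total variation distance for one record is therefore $\frac a2\|\varphi*\phi\|_1$, where $\phi$ is the $N(0,1/L)$ density.

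For $|\xi|\le\lambda/2$ we have $|\widehat\varphi(\xi)|\le(16k/\lambda)^k\le n^{-2}$. Plancherel's identity gives
$$\|\varphi*\phi\|_2^2\le\lambda n^{-4}+e^{-\lambda^2/(4L)}\le2n^{-3}.$$
Apply the Cauchy–Schwarz inequality within distance $2\sqrt{\log n}$ of $[0,1]$, and the Gaussian tail bound elsewhere. This gives $\|\varphi*\phi\|_1=o(1/n)$, so the distance for $2n$ records is $o(1)$.

In the stated ranges of $L$, both gaps between the means are of larger order than $n^{-1/2}$. The two-point testing argument gives the last assertion. ∎

## 4 Conclusion

Under Assumptions 1–4, order $\log n$ questions suffice to estimate an item mean as well as the oracle, although the item curves and the response mechanism are unknown. This order is necessary even in a rank-one model with known curves. Under Assumption 5, the required length is $n^{1/(2s)}$ up to a logarithmic factor.

We have not closed that logarithmic gap, and we do not treat $s\le d/2$ or a growing latent dimension. The procedure uses an independent pilot and known bounds in the assumptions. Its constants are large, and we have not studied its numerical performance. A data-driven choice of the classes would be the next step toward practical use.

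## Supplementary Materials

Write $M_G(u)=\mathbb E(S_G\mid U=u)$ and $M=M_{[\![L]\!]}$. For a map $F$ with Jacobian $\partial F$, let $\|F\|_{\mathcal U}=\sup_{u\in\mathcal U}\max\{|F(u)|,\|\partial F(u)\|\}$. Lemmas S1–S3 assume the conditions of the corresponding part of Theorem 1.

**Lemma S1.** *We have $\|V_j\|\le1$. If the constant $q$ is large enough, then with probability tending to one,*
$$|M(u)-M(u')|\ge|u-u'|/(2K)\qquad(u,u'\in\mathcal U).\tag{5}$$
*If $G$ is a uniformly chosen subset of given size of $G'\subset[\![L]\!]$, then for $0<t\le1$,*
$$\mathbb P(\|M_G-M_{G'}\|_{\mathcal U}>t)\le Ct^{-d}\exp(-ct^2|G|).\tag{6}$$

*Proof.* Since $\lambda_le_l=\widehat\Gamma e_l$, the vector $V_ja$ is a weighted average over the pilot of $(w_j^{\rm T}a)(\langle w,e_l\rangle_L)_{l\le q}$. Each of these has norm at most $|a|$, by Bessel's inequality.

Conditional independence gives $\|\mathbb E(w\otimes w)-\Gamma\|\le1/L$. Assumption 3, summed over an orthonormal basis, shows that $\widehat\Gamma-\mathbb E(w\otimes w)$ is $o_p(1)$ in Hilbert–Schmidt norm. Moreover, $\lambda_{q+1}\le1/(q+1)$, because $\widehat\Gamma$ has trace at most one. With $\Delta=m(u)-m(u')$, it follows that
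$$|M(u)-M(u')|\ge\|\Gamma\Delta\|_L-\{(q+1)^{-1}+o_p(1)\}\|\Delta\|_L .$$
Since $\|\Delta\|_L\le C|u-u'|$, Assumption 2 gives (5).

The maps $V_jm_j$ and their first derivatives are uniformly bounded and Lipschitz. Apply the inequality of Hoeffding (1963) for sampling without replacement at each point of a $ct$-net of $\mathcal U$. A union bound gives (6). ∎

**Lemma S2.** *With probability tending to one, Version A satisfies (P1)–(P4) with $\varepsilon=C2^{-k_*}$ and some $\varepsilon'\to0$.*

*Proof.* We work on the event (5) and treat one family of blocks. The other is identical. Write $M_l=M_{G_l}$.

For $u_0\in\mathcal U$, let $\mathbb D(u_0)$ be the open complex polydisc of radius $\rho$ around $u_0$. By Cauchy's estimates, we can fix $\rho\le1/(2K\sqrt d)$ so that
$$\|\partial M_G(z)-\partial M_G(u_0)\|\le1/(8K)\quad\text{for all }G,\ u_0\in\mathcal U,\ z\in\mathbb D(u_0).\tag{7}$$
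Put $\Theta=160K\sqrt d/\rho$, $\eta=1/(20\Theta)$ and $K_0=2K$. We choose a large $b\ge\eta^{-2}$ next, and a small $c_*$ last.

*Step 1: the blocks.* Call a block $G$ good if $\|M_G-M\|_{\mathcal U}\le\eta$, and bad otherwise. Let $\nu_k$ be the number of bad blocks among $G_1,\dots,G_k$.

For large $L$, the blocks $G_1,\dots,G_{k_*}$ contain at most $2c_*bL$ questions. If $c_*b$ is small, both families fit in the questionnaire. Deleting any of these questions then changes $M$ by at most $\eta/2$ in $\|\cdot\|_{\mathcal U}$.

Given $G_1,\dots,G_{l-1}$, the block $G_l$ is uniform among the remaining questions. By (6), it is bad with conditional probability at most $\eta/2$ if $b$ is large. Hence $\mathbb E\eta^{-\nu_k}\le(3/2)^k$, and $\mathbb P(\eta^{-\nu_k}>2^k)\le(3/4)^k$.

Sum this bound over $k>L^{1/4}$, and apply (6) directly to the larger blocks. With probability tending to one,
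$$\|M_l-M\|_{\mathcal U}\le L^{-1/8}\quad(0\le l\le\min\{L^{1/4},k_*\}),\qquad\eta^{-\nu_k}\le2^k\quad(k\le k_*).\tag{8}$$
We assume (8) from now on.

*Step 2: property (P1).* Fix $u$, and call $x\in\mathcal X$ near if $|x-M(u)|\le3\eta$. By Hoeffding's inequality,
$$\mathbb P(|S_0-M(u)|>2\eta\mid U=u)\le Ce^{-c_1L},\tag{9}$$
where $c_1$ depends only on $\eta$ and $q$. Outside the event in (9), only near points have $\chi_x(S_0)\ne0$. Take $c_*$ so small that $(6\Theta)^{k_*}\le e^{c_1L/2}$.

We always have $|(\eta,S_l-x)|\le3$. If $x$ is near and $G_l$ is good, then
$$\mathbb E\{|(\eta,S_l-x)|^2\mid U=u\}\le\eta^2+16\eta^2+|G_l|^{-1}\le(5\eta)^2 .$$
The blocks are conditionally independent, so for near $x$,
$$\{\mathbb E(|T_{x,k}|^2\mid U=u)\}^{1/2}\le(5\eta)^k\eta^{-\nu_k}\le(10\eta)^k.\tag{10}$$
Let $\Phi_k=K_0|\mathcal X|^{1/2}\Theta^k\big(\chi_x(S_0)T_{x,k}\big)_{x\in\mathcal X}$. By (9) and (10),
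$$\mathbb E(|\Phi_k|^2\mid U=u)\le C\Theta^{2k}\{(10\eta)^{2k}+9^ke^{-c_1L}\}\le C4^{-k}.$$
This proves (P1).

*Step 3: properties (P2) and (P4).* For $h\in\mathcal H$, let $h^\circ(u)$ be the value obtained by replacing every score with $M(u)$. For fixed $k_1$, the terms of order greater than $k_1$ contribute at most $C2^{-k_1}$ to either function in conditional $L^2$.

The remaining terms form a Lipschitz function of $S_0,\dots,S_{k_1}$, with a constant that depends on $k_1$ but not on $h$. By (8), these scores approach $M(u)$ in conditional $L^2$, uniformly in $u$. Letting $L\to\infty$ and then $k_1\to\infty$ gives
$$\sup_{h,u}\mathbb E[\{h-h^\circ(u)\}^2\mid U=u]\to0 .$$
This proves (P2). The member of $\mathcal W$ with the same coefficients has the same $h^\circ$, which proves (P4).

*Step 4: property (P3).* We construct $h_0$. The construction of $\omega_0$ is the same, with $1/p$ in place of $f$.

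If $x$ is farther than $3\eta$ from $M(\mathcal U)$, set $\beta_{x,k}=0$ for all $k$. Otherwise choose $u_0\in\mathcal U$ with $|x-M(u_0)|\le3\eta$, and put $\tau_l(z)=(\eta,M_l(z)-x)$. Starting from $F_0=f$, we construct holomorphic maps $F_l:\mathbb D(u_0)\to(\mathbb C^{q+1})^{\otimes l}$ with
$$F_{l-1}(z)-F_{l-1}(u_0)=F_l(z)\,\tau_l(z),\tag{11}$$
where the last tensor index is contracted.

Suppose first that $G_l$ is good. Changing one coordinate at a time and dividing by its increment gives
$$F_{l-1}(z)-F_{l-1}(u_0)=F^\flat(z)(z-u_0).$$
The map $F^\flat$ is holomorphic, and the maximum principle gives $\sup|F^\flat|\le2\sqrt d\,\rho^{-1}\sup|F_{l-1}|$.

By (5) and $\eta\le1/(4K)$, the matrix $\partial M_l(u_0)$ has a left inverse $A$ with $\|A\|\le4K$. Define
$$B(z)=A\int_0^1\partial M_l\{u_0+t(z-u_0)\}\,dt,\qquad\Xi=\big[\,\{x-M_l(u_0)\}/\eta,\ I_q\,\big].$$
Then $\|B(z)-I\|\le1/2$ by (7), and $\|\Xi\|\le5$. Also
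$$B(z)(z-u_0)=A\{M_l(z)-M_l(u_0)\}=A\,\Xi\,\tau_l(z).$$
Thus $F_l=F^\flat B^{-1}A\,\Xi$ satisfies (11), with $\sup|F_l|\le(\Theta/2)\sup|F_{l-1}|$.

If $G_l$ is bad, take $F_l=\eta^{-1}\{F_{l-1}-F_{l-1}(u_0)\}\otimes(1,0,\dots,0)$. This also satisfies (11), and it increases the supremum by a factor of at most $2/\eta$. Combining the two cases with (8),
$$\sup|F_k|\le K(\Theta/2)^k\eta^{-\nu_k}\le K\Theta^k .$$

Conditional independence gives $\bar T_{x,k}=\tau_1\otimes\cdots\otimes\tau_k$. If $x$ is near for $u$, then $|u-u_0|\le12K\eta<\rho$ by (5). Iterating (11) yields
$$f(u)=\sum_{k<k_*}\langle F_k(u_0),\bar T_{x,k}(u)\rangle+\langle F_{k_*}(u),\bar T_{x,k_*}(u)\rangle .$$
By (10), the last term is at most $K(10\Theta\eta)^{k_*}=K2^{-k_*}$ in absolute value.

Set $\beta_{x,k}=\operatorname{Re}F_k(u_0)$ for $k<k_*$, and $\beta_{x,k_*}=0$. These coefficients define $h_0\in\frac12\mathcal H$, and
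$$\bar h_0(u)-f(u)=\sum_x\mathbb E\{\chi_x(S_0)\mid U=u\}\Big\{\sum_k\langle\beta_{x,k},\bar T_{x,k}(u)\rangle-f(u)\Big\}.$$
The near points contribute at most $K2^{-k_*}$. By (9), the other points contribute at most $Ce^{-c_1L}(3\Theta)^{k_*}\le C2^{-k_*}$. ∎

**Lemma S3.** *With probability tending to one, Version S satisfies (P1)–(P4) with $\varepsilon=\varepsilon'=CL^{-s/2}$, provided $K_0$ is a large enough constant.*

*Proof.* Put $\delta=L^{-1/2}$ and $S=S_{\mathcal A}$. The argument for $\mathcal B$ is identical. By Lemma S1, we may assume that $|M_{\mathcal A}(u)-M_{\mathcal A}(u')|\ge|u-u'|/(4K)$ on $\mathcal U$. Taylor's theorem gives $|\mathsf T_JH-H|\le C\delta^s\|H\|_{(s)}$.

*Step 1: a left inverse.* There is a map $\Lambda:\mathbb R^q\to\mathbb R^d$ with $\|\Lambda\|_{(s)}\le C$ and $\Lambda\{M_{\mathcal A}(u)\}=u$ on $\mathcal U$. To see this, fix $u_0\in\mathcal U$, and let $A$ be a left inverse of $\partial M_{\mathcal A}(u_0)$ with $\|A\|\le4K$.

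By the inverse function theorem, $(AM_{\mathcal A})^{-1}\circ A$ is defined on a ball of fixed radius around $M_{\mathcal A}(u_0)$, with bounded derivatives up to order $s$. If the radius is small, the lower Lipschitz bound ensures that this map recovers every $u\in\mathcal U$ whose image lies in the ball. A smooth partition of unity over boundedly many such balls gives $\Lambda$.

*Step 2: two approximations.* For $|\alpha|<s$, let
$$\kappa_\alpha(u)=\frac{\mathbb E[\{S-M_{\mathcal A}(u)\}^\alpha\mid U=u]}{\alpha!\,\delta^{|\alpha|}} .$$
Expand the moment as a sum over tuples of questions. A tuple contributes only if each of its questions appears at least twice, and there are $O(L^{|\alpha|/2})$ such tuples. Each contributes $|\mathcal A|^{-|\alpha|}$ times a polynomial in the moments of Assumption 5. Hence $\|\kappa_\alpha\|_{(s)}\le C$.

Boundedness of the $w_j$ gives $\mathbb E(|S-M_{\mathcal A}(u)|^r\mid U=u)\le C_r\delta^r$ for all $r$. Thus, for integers $1\le r\le s$,
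$$\mathbb E\{H(S)\mid U=u\}=\sum_{|\alpha|<r}\delta^{|\alpha|}\kappa_\alpha(u)\,\partial^\alpha H\{M_{\mathcal A}(u)\}+O(\delta^r\|H\|_{(r)}).\tag{12}$$

We also use a standard smoothing bound. If $0\le l<s$ and $\|g\|_{(s-l)}\le1$, then there is a function $\widetilde g$ with
$$\|\widetilde g\|_{(s)}\le C,\qquad|\delta^lg-\widetilde g|\le C\delta^s.\tag{13}$$
It is obtained by convolving $\delta^lg$ with a smooth, compactly supported kernel of order $s$ and bandwidth $\delta$.

*Step 3: properties (P2)–(P4).* Let $\|g\|_{(s)}\le1$. Define $g_0=g$ and, for $1\le l<s$,
$$g_l=-\sum_{1\le|\alpha|\le l}\kappa_\alpha\cdot\{\partial^\alpha(g_{l-|\alpha|}\circ\Lambda)\}\circ M_{\mathcal A}.$$
By induction, $\|g_l\|_{(s-l)}\le C$. Put $H=\sum_{l<s}\delta^lg_l\circ\Lambda$, and apply (12) to its $l$-th term with $r=s-l$. The coefficients of $\delta,\dots,\delta^{s-1}$ cancel, so
$$\mathbb E\{H(S)\mid U=u\}=g(u)+O(\delta^s).$$
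By (13), we may replace $H$ by a function with $\|H\|_{(s)}\le C$, and then by $\mathsf T_JH$, without changing the order of the error.

Applying this construction to $f$ and to $1/p$ proves (P3). Conversely, (12) and (13) show that for each $h\in\mathcal H$, the function $\bar h$ is within $C\delta^s$ of some $g$ with $\|g\|_{(s)}\le C$. Applying the construction to this $g$ on the other set of questions proves (P4). Property (P2) follows from
$$|\mathsf T_JH(S)-H\{M_{\mathcal A}(u)\}|\le C|S-M_{\mathcal A}(u)|+C\delta^s .$$

*Step 4: property (P1).* Write $\mathsf T_JH=\sum_{k=0}^J(\mathsf T_k-\mathsf T_{k-1})H$, with $\mathsf T_{-1}=0$. On a dyadic cube $Q$ of side $2^{-k}$ and center $x_Q$, the $k$-th term is a polynomial bounded by $C2^{-ks}$. It therefore has the form
$$\sum_{|\alpha|<s}\beta_{Q,\alpha}\{2^k(x-x_Q)\}^\alpha,\qquad|\beta_{Q,\alpha}|\le C2^{-ks}.$$
Only the cubes that meet the unit ball matter.

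Put $\varrho_Q=[1+2^k\operatorname{dist}\{x_Q,M_{\mathcal A}(\mathcal U)\}]^{q+1}$. The set $M_{\mathcal A}(\mathcal U)$ is covered by $C2^{kd}$ balls of radius $2^{-k}$, so $\sum_Q\varrho_Q^{-1}\le C2^{kd}$. Since $2^k\delta\le2$, the moment bound of Step 2 gives $\sum_Q\varrho_Q\,\mathbb P(S\in Q\mid U=u)\le C$.

For a large constant $C'$, define
$$\theta_k=\frac{2^{k(s-d/2)}}{C'}\big(\varrho_Q^{-1/2}\beta_{Q,\alpha}\big)_{Q,\alpha},\qquad\Phi_k=\frac{C'}{2^{k(s-d/2)}}\big(\varrho_Q^{1/2}\,1_Q(S)\,\{2^k(S-x_Q)\}^\alpha\big)_{Q,\alpha}.$$
Then (P1) holds with $\gamma=2^{-(s-d/2)}<1$. ∎

**Lemma S4.** *Suppose Assumptions 1 and 3 and property (P1) hold. Let*
$$\mathcal G=\{\ell(h,\omega)-\ell^*:h\in\mathcal H,\ \omega\in\mathcal W\},\qquad\mathsf N(g)=\sqrt n\,|(P_n-P)g|+(P_n|g|^2)^{1/2}.$$
*Then $\mathbb E\sup_{g\in\mathcal G}\mathsf N(g)\le C$. Moreover, the expected supremum over $\{g\in\mathcal G:\|g\|_2\le t\}$ tends to zero as $t\to0$, uniformly in $n$ and $L$.*

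*Proof.* The seminorm $\mathsf N$ is also defined for vector-valued $g$. It satisfies $\mathsf N(\langle\theta,g\rangle)\le|\theta|\,\mathsf N(g)$, and Assumption 3 gives $\mathbb E\,\mathsf N(g)\le C\|g\|_2$.

Let $\Phi_k$ and $\Psi_k$ be the vectors in (P1) for the two classes. Every $g\in\mathcal G$ has the form
$$g=-\ell^*+\sum_\iota\langle\vartheta_\iota,\Upsilon_\iota\rangle,\qquad|\vartheta_\iota|\le1,$$
where $\Upsilon_\iota$ runs over $\Phi_k$, $RY\Psi_k$ and $R\,\Phi_k\otimes\Psi_{k'}$. By conditional independence, their $L^2$ norms are at most $C\gamma^k$, $C\gamma^k$ and $C\gamma^{k+k'}$, respectively. These bounds are summable, which proves the first claim.

For the second claim, fix $\epsilon>0$. Choose finitely many indices so that the remaining norms sum to at most $\epsilon$. The total dimension of the chosen coefficients is bounded in terms of $\epsilon$.

We can therefore partition $\{g\in\mathcal G:\|g\|_2\le t\}$ into at most $\mathcal N(\epsilon)$ cells, on each of which every chosen coefficient varies by at most $\epsilon$. Fix one member of each cell, and compare the other members with it. The expected supremum is at most $C\epsilon+C\mathcal N(\epsilon)\,t$. Let $t\to0$ and then $\epsilon\to0$. ∎

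## References

Abadie, A., A. Agarwal, R. Dwivedi, and A. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Alaya, M. Z. and O. Klopp (2019). Collective matrix completion. *Journal of Machine Learning Research* 20.

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Chen, X., X. Niu, G. Xu, and J. Zhu (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Cui, Y., H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

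Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Imbens, G., N. Kallus, and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Jiang, N. and J. Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. *Advances in Neural Information Processing Systems* 33.

Kallus, N., X. Mao, and M. Uehara (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kott, P. S. and T. Chang (2010). Using calibration weighting to adjust for nonignorable unit nonresponse. *Journal of the American Statistical Association* 105.

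Mao, X., H. Wang, Z. Wang, and S. Yang (2024). Mixed matrix completion in complex survey sampling under heterogeneous missingness. arXiv:2402.03954.

Mao, X., Z. Wang, and S. Yang (2019). Matrix completion for survey data prediction with multivariate missingness. arXiv:1907.08360.

Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
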